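# Sparse DNNs with Preserved Adversarial Robustness: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2018) argued that the sparsity of a linear classifier goes together with its $l_\infty$ robustness but not with its $l_2$ robustness. We determine how far this relationship extends to the inputs of nonlinear networks. Take a network of any depth whose first layer has width $m$, and strongly log-concave data of scale $\sigma$ with arbitrary correlations. All but $s$ inputs can be pruned, and the later layers refitted, so that the mean $l_p$ robust radius falls by at most $5\sigma(m/s)^{1/2-1/p}$, for $2\le p\le\infty$. A one-hidden-layer network matches this bound up to a constant whenever it is below $\sigma/\sqrt{\log 2m}$. Without refitting, the worst-case loss is larger by a factor of order $m^{1/p}$, or $\sqrt{\log 2m}$ for $p=\infty$.

## 1 Introduction

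Pruning removes most connections of a deep neural network (DNN) at little cost in accuracy, especially when the network is retrained afterwards [15]. DNNs are also vulnerable to small adversarial perturbations [18], so accuracy is not the only thing that pruning must preserve.

Guo et al. [14] studied the two issues together. For linear classifiers, they found that $l_\infty$ robustness favours sparse weights while $l_2$ robustness does not. For DNNs, they bounded a Lipschitz constant under random masks, and observed that heavy pruning can damage robustness before it damages accuracy. Their results do not say how much pruning a robust network can bear.

We answer this question for the number $s$ of inputs that a classifier reads. For a binary linear model this is its number of nonzero weights, and for any network it is a lower bound on that number. Write

$$\beta=\tfrac12-\tfrac1p,\qquad \omega_p(m)=m^{1/p}\ \ (p<\infty),\qquad \omega_\infty(m)=\sqrt{\log 2m}.$$

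The worst-case loss of mean robust radius, at first-layer width $m$, is as follows.

| Data of scale $\sigma$ | Mask only | Mask and refit |
|---|---|---|
| Independent strongly log-concave coordinates | $\sigma(m/s)^\beta$ | $\sigma(m/s)^\beta$ |
| Strongly log-concave | $\sigma\omega_p(m)(m/s)^\beta$ | $\sigma(m/s)^\beta$ |
| Subgaussian, $p<\infty$ | $\sigma\omega_p(m)(m/s)^\beta$ | $\sigma\omega_p(m)(m/s)^\beta$ |

Up to constants depending on $p$, each entry is an upper bound for all $m\le s$, and is attained whenever it is at most $\sigma/\sqrt{\log 2m}$. No entry involves the input dimension, the depth or the size of the weights. In particular, on strongly log-concave data, $\Theta(m\sigma^2/\eta^2)$ inputs are necessary and sufficient to preserve the $l_\infty$ radius within a small $\eta$.

## 2 Related Works

The link between $l_\infty$ training and sparsity was developed for one-layer models by Chalasani et al. [7]. For two-layer networks, Lunk et al. [16] recently showed that a form of adversarial training converges to a problem penalizing the $l_1$ norm of the input gradient. They do not bound the number of inputs needed.

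The closest results that we know are junta theorems in the line of Friedgut [12]. Austin [2] approximates $l_\infty$-Lipschitz functions by equally Lipschitz functions of boundedly many coordinates, and notes that separation between sets is nearly preserved. Bouyrie [5] treats products of strongly log-concave measures. These arguments use independent coordinates and give a number of inputs exponential in a power of $1/\eta$. For a given width, our bound is polynomial and optimal, and it allows correlations. Other recent theory concerns the number of hidden neurons needed for uniform approximation [21], or the number of parameters needed to fit noisy labels smoothly [6].

Several of our tools are borrowed. The mask comes from Cohen et al. [9], and the factor $\sqrt{\log 2m}$ parallels Talagrand's estimate for subspaces of $L_1$ [19]. Lemma 3.2 follows McCann's displacement convexity argument [17] in its form for general convex costs [1, 10, 11]. Transport duality was applied to adversarial risk in [4]. The noise sensitivity of Gaussian maxima is classical [8]. Our new steps are to use the lemma to turn a mask into a robust classifier, and to build neurons with two weight scales that make the resulting bound tight.

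## 3 Input Sparsity and Robustness of Classifiers

Fix $p\in[2,\infty]$ and let $1/p+1/q=1$, so that $\beta=1/q-1/2$. For a set $S$ of coordinates, $\bar S$ is its complement and $x_S$ is $x$ with the coordinates in $\bar S$ set to zero. Logarithms are natural.

A classifier is a Borel map from $\mathbb R^n$ to a finite label set. It has *width $m$* if $h(x)=\varphi(W^Tx)$ for some $W\in\mathbb R^{n\times m}$ and some $\varphi$. This covers every multi-layer perceptron with $m$ first-layer neurons and every linear classifier with $m+1$ classes. The dense classifier $h$ is always assumed nonconstant. We compare two ways of pruning it to $S$:

- a *masked* classifier is $x\mapsto h(x_S+a)$ for a constant vector $a$;
- a *refitted* classifier is $x\mapsto\tilde\varphi(W^Tx_S)$ for a new $\tilde\varphi$.

Define the robust radius for label $y$, and the loss from replacing $h$ by $\tilde h$ on data $X$, by

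$$\rho^h_y(x)=\inf\{\|v\|_p:h(x+v)\ne y\},\qquad L(h,\tilde h)=\mathrm E\sum_y\big(\rho^h_y(X)-\rho^{\tilde h}_y(X)\big)_+ .$$

Only $y=h(x)$ can have $\rho_y^h(x)>0$. Given any labels $Y$, the robust accuracy is $r(h,\epsilon)=\Pr(\rho^h_Y(X)>\epsilon)$. The definition of $L$ and Markov's inequality give

$$\mathrm E\rho^{\tilde h}_Y(X)\ge \mathrm E\rho^h_Y(X)-L(h,\tilde h),\qquad r(\tilde h,\epsilon)\ge r(h,\epsilon+\eta)-L(h,\tilde h)/\eta .$$

Thus $L$ controls both kinds of metric used in [14], evaluated with optimal attacks.

A law is *$\sigma$-strongly log-concave* if it has a density $e^{-V}$ on an affine subspace, with $V(z)-\|z\|_2^2/2\sigma^2$ convex and possibly infinite. Every Gaussian with covariance at most $\sigma^2I$ qualifies. Such a law satisfies the Poincaré inequality with constant $\sigma^2$. It is also *$\sigma$-subgaussian*, meaning $\mathrm Ee^{\langle u,X-\mathrm EX\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$ [3].

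Let $\mathcal W$ be the column space of $W$, and put

$$d(x,x')=\sum_y|\rho^h_y(x)-\rho^h_y(x')|,\qquad N(v)=\sup_{w\in\mathcal W,\ \|w\|_q\le1}\langle w,v\rangle .$$

We have $d(x,x')\le\|x-x'\|_p$. For equal labels, this holds because distance to a set is 1-Lipschitz. For different labels, it holds because open balls carrying different labels are disjoint. Now $h$ is invariant under translations in $\mathcal W^\perp$, and by duality $N(v)$ is the $l_p$ distance from $v$ to $\mathcal W^\perp$. Hence

$$d(x,x')\le N(x-x').\tag{1}$$

A masked classifier satisfies $\rho^{\tilde h}_y(x)\ge\rho^h_y(x_S+a)$, so

$$L(h,\tilde h)\le \mathrm E\,d(X,X_S+a).\tag{2}$$

### 3.1 Linear Models

The binary linear case is an elementary calculation, which we record as a baseline.

**Proposition 3.1** (Pruning binary linear classifiers). *Let $h(x)=\mathrm{sgn}(\langle w,x\rangle+w_0)$ and $\mathrm{Cov}\,X\preceq\sigma^2I$. Some masked classifier on at most $s$ inputs has loss at most $\sigma s^{-\beta}$.*

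*Proof.* Let $S$ hold the $s$ weights of largest magnitude. Then $\|w_{\bar S}\|_\infty\le s^{-1/q}\|w\|_q$, so

$$\|w_{\bar S}\|_2^2\le\|w_{\bar S}\|_\infty^{2-q}\|w\|_q^q\le s^{-2\beta}\|w\|_q^2 .$$

Take $a=\mathrm EX_{\bar S}$. By (1) and (2), the loss is at most $\mathrm E|\langle w_{\bar S},X-\mathrm EX\rangle|/\|w\|_q\le\sigma s^{-\beta}$. ∎

### 3.2 Deep Neural Networks

A nonlinear classifier may use a different direction $w\in\mathcal W$ at each point, so one mask must serve all of them. We use the following result of Cohen et al.

**Lemma 3.1** [9] (Reweighting a subspace). *Let $\dim\mathcal W\le m$ and $\alpha=m/s$. There is a diagonal matrix $0\preceq D\preceq I$ such that $S=\{i:D_{ii}\ne1\}$ has at most $s$ elements, and the orthogonal projector $P$ onto $D\mathcal W$ has $P_{ii}\le\alpha$ for all $i$.*

For $w\in\mathcal W$, this gives $\|Dw\|_\infty\le\sqrt\alpha\|Dw\|_2$. Combining it with $\|Dw\|_2^2\le\|Dw\|_\infty^{2-q}\|w\|_q^q$ yields

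$$\|w_{\bar S}\|_2\le\|Dw\|_2\le\alpha^\beta\|w\|_q,\qquad\text{and hence}\qquad N(v_{\bar S})\le\alpha^\beta\|v\|_2 .\tag{3}$$

**Theorem 3.1** (Pruning DNNs without refitting). *Let $h$ have width $m$.*

*(a) If $X$ is $\sigma$-subgaussian, some masked classifier on at most $s$ inputs has loss at most $C_p\,\sigma\omega_p(m)(m/s)^\beta$.*

*(b) If $X$ has independent $\sigma$-strongly log-concave coordinates, the bound improves to $3\sigma(m/s)^\beta$.*

*Proof.* Take $S,D,P$ from Lemma 3.1.

(a) Let $a=\mathrm EX_{\bar S}$, $Z=X-\mathrm EX$ and $v=PZ_{\bar S}$. By (1) and (2), the loss is at most $\mathrm EN(Z_{\bar S})$. For $w\in\mathcal W$ we have $\langle w,Z_{\bar S}\rangle=\langle Dw,v\rangle$. Each $v_i$ is $\sigma\sqrt{P_{ii}}$-subgaussian, and $\sum_iP_{ii}\le m$. For $p<\infty$, it follows that

$$\mathrm EN(Z_{\bar S})\le \mathrm E\|v\|_p\le C_p\sigma\Big(\sum_iP_{ii}^{p/2}\Big)^{1/p}\le C_p\sigma m^{1/p}\alpha^\beta .$$

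For $p=\infty$, put $\lambda=2\sigma\sqrt{\alpha\log2m}$ and $v'_i=v_i1_{|v_i|>\lambda}$. By (3), $N(Z_{\bar S})\le\lambda+\sqrt\alpha\|v'\|_2$. Cauchy–Schwarz gives

$$\mathrm E(v_i')^2\le(\mathrm Ev_i^4)^{1/2}\Pr(|v_i|>\lambda)^{1/2}\le C\sigma^2P_{ii}/m .$$

So $\mathrm E\|v'\|_2\le\sqrt C\sigma$, and the claim follows.

(b) For independent uniform signs $\xi_y$, let $g_\xi=\sum_y\xi_y\rho^h_y$. The sum defining $d(x,x')$ has at most two nonzero terms, so $d(x,x')\le2\mathrm E_\xi|g_\xi(x)-g_\xi(x')|$. By (1) and (3), $g_\xi$ is $\alpha^\beta$-Lipschitz in $x_{\bar S}$ for the $l_2$ norm.

Take $a=X'_{\bar S}$ for an independent copy $X'$ of $X$. The Poincaré inequality, applied given $X_S$, bounds the average of (2) by $2\sqrt2\sigma\alpha^\beta$. Some value of $a$ does at least as well as the average. ∎

With correlated data, $X_S+X'_{\bar S}$ need not resemble a data point, and the proof of (b) fails. Section 4.2 shows that its conclusion fails too. Our main upper bound recovers that conclusion by refitting. For $l_\infty$ attacks it also covers clusters that are arbitrarily far apart.

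**Theorem 3.2** (Pruning DNNs with refitting). *Let $h$ have width $m$, and let $Z$ be $\sigma$-strongly log-concave.*

*(a) If $X=Z$, some refitted classifier $\tilde h$ on at most $s$ inputs satisfies*

$$L(h,\tilde h)\le5\sigma(m/s)^{1/2-1/p}.$$

*(b) Let $p=\infty$ and $X=\mu_J+Z$, where $\mu_1,\dots,\mu_K$ are arbitrary and $J$ is independent of $Z$. Let $s\ge m'=m+\binom K2$. Some classifier $\tilde h$ of width $m'$ on at most $s$ inputs satisfies*

$$L(h,\tilde h)\le17\sigma\sqrt{m'\log(K^2+1)/s}.$$

The proof rests on the fact that a transport plan can be nearly optimal for any given convex cost while moving points only a dimension-free Euclidean distance.

**Lemma 3.2** (Short couplings for every convex cost). *Let $\nu$ be $\sigma$-strongly log-concave, let $\psi:\mathbb R^n\to\mathbb R$ be convex, and let $\zeta>0$. Let $U_0,U_1$ be jointly distributed bounded random vectors whose laws are each at most $M\nu$. Then these laws have a coupling $(U_0',U_1')$ with*

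$$\mathrm E\psi(U_0'-U_1')\le \mathrm E\psi(U_0-U_1)+\zeta,\qquad \mathrm E\|U_0'-U_1'\|_2^2\le8\sigma^2\log M .$$

*Proof.* Work in the affine subspace carrying $\nu$, where the two laws have densities $f_0,f_1\le Me^{-V}$. By mollifying $\psi$ and adding a small multiple of $\|\cdot\|_2^2$, we make it smooth and strongly convex while changing it by at most $\zeta/2$ on the bounded set of possible differences. It suffices to prove the second inequality for the optimal coupling under this new cost.

For compactly supported densities and a strictly convex cost, the optimal coupling is $(U_0,T(U_0))$ for an almost everywhere injective map $T$. There is also a potential $u$, an infimum of shifted translates of $\psi$, such that

$$x'\mapsto\psi(x'-T(x))-u(x')\quad\text{is minimized at }x'=x\tag{4}$$

for $f_0$-almost every $x$ [13]. The potential is locally semiconcave, so it is twice differentiable almost everywhere by Alexandrov's theorem.

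Put $H=\nabla^2\psi(x-T(x))\succ0$. From (4), $\nabla u(x)=\nabla\psi(x-T(x))$ and $H-\nabla^2u(x)\succeq0$. Thus $T$ has approximate differential

$$\nabla T=H^{-1}(H-\nabla^2u),$$

whose eigenvalues $\lambda_i$ are real and nonnegative. The midpoint map $F(x)=(x+T(x))/2$ therefore satisfies

$$\det\nabla F=\prod_i\frac{1+\lambda_i}2\ge\sqrt{\det\nabla T}.$$

The map $F$ is injective where (4) holds. Indeed, suppose $F(x)=F(x')$, and put $v=x-T(x)$ and $v'=x'-T(x')$. Then $x-T(x')=x'-T(x)=(v+v')/2$. Adding the inequalities (4) for $x$ and $x'$ gives $\psi(v)+\psi(v')\le2\psi((v+v')/2)$. Strict convexity forces $v=v'$, so $x=x'$.

We can now use the change of variables formula for injective, approximately differentiable maps [1, Lemma 5.5.3]. It shows that $F(U_0)$ has a density $f$ and that, almost surely,

$$f(F(x))\det\nabla F(x)=f_0(x)=f_1(T(x))\det\nabla T(x).$$

Together with the determinant inequality and the strong convexity of $V$, this gives

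$$f(F(x))\le\sqrt{f_0(x)f_1(T(x))}\le Me^{-V(F(x))}e^{-\|x-T(x)\|_2^2/8\sigma^2}.$$

Hence $\mathrm E\,e^{\|U_0-T(U_0)\|_2^2/8\sigma^2}\le M\,\mathrm E\big[(e^{-V}/f)(F(U_0))\big]\le M$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 3.2.* Treat (a) as the case $K=1$, $\mu_1=0$. We may assume $n>s$. Throughout, write $x=\mu_k+z$ and $x'=\mu_l+z'$.

**Step 1: a seminorm on the retained inputs.** We find a seminorm $A\le\|\cdot\|_p$, depending on at most $s$ coordinates, and a number $\delta$ such that

$$d(x,x')\le A(x-x')+\delta\|z-z'\|_2\quad\text{for all }k,l,z,z'.\tag{5}$$

For (a), take $S$ from Lemma 3.1, $A(v)=N(v_S)$ and $\delta=(m/s)^\beta$. Then (5) follows from (1) and (3).

For (b), let $t=\lfloor s/m'\rfloor\ge s/2m'$, and apply Lemma 3.1 with $mt$ in place of $s$. For each $k<l$, add to $S$ the $t$ coordinates where $\mu_k-\mu_l$ has largest magnitude. Then $|S|\le s$, and $\|w_{\bar S}\|_2\le t^{-1/2}\|w\|_1$ on $\mathcal W$.

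Let $a_{kl}$ equal $\mathrm{sgn}(\mu_k-\mu_l)/t$ on those $t$ coordinates and zero elsewhere. Put

$$\Gamma(v)=\max_{k<l}|\langle a_{kl},v\rangle|,\qquad A(v)=\sup_{w\in\mathcal W,\ \|w\|_1\le1}\big(\langle w,v_S\rangle+\|w_{\bar S}\|_1\Gamma(v)\big),$$

with $\Gamma=0$ if $K=1$. Then $A$ is a seminorm and $A(v)\le\|v_S\|_\infty$. The choice of coordinates and the bound $\|a_{kl}\|_2\le t^{-1/2}$ give

$$\|(\mu_k-\mu_l)_{\bar S}\|_\infty\le\Gamma(\mu_k-\mu_l)\le\Gamma(x-x')+t^{-1/2}\|z-z'\|_2 .$$

Now split

$$\langle w,x-x'\rangle=\langle w,(x-x')_S\rangle+\langle w_{\bar S},\mu_k-\mu_l\rangle+\langle w_{\bar S},z-z'\rangle .$$

Taking the supremum over $w$ and using (1) proves (5) with $\delta=2t^{-1/2}$.

**Step 2: removing the Euclidean term.** For typical pairs, the last term of (5) can be of order $\delta\sigma\sqrt n$. We replace it by a dimension-free error attached to each point. We claim that some function $e$ with values in $[0,\infty]$ satisfies

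$$d(x,x')\le A(x-x')+e(k,z)+e(l,z'),\qquad \mathrm E\,e(J,Z)\le6\delta\sigma\sqrt{\log(K^2+1)}.\tag{6}$$

Let $B=(d(x,x')-A(x-x'))_+$. This function of $((k,z),(l,z'))$ is continuous, symmetric, and at most $\delta\|z\|_2+\delta\|z'\|_2$. Kantorovich duality [20, Theorem 5.10] gives

$$\inf\big\{\mathrm Ee_0+\mathrm Ee_1:\ e_0(k,z)+e_1(l,z')\ge B\big\}=\sup_\pi \mathrm E_\pi B,$$

where $\pi$ ranges over couplings of two copies of $(J,Z)$. For any feasible pair, $e=(e_0+e_1)/2$ satisfies the first part of (6). Taking equal arguments shows that $e\ge0$. It therefore suffices to prove

$$\mathrm E_\pi B\le4\sqrt8\,\delta\sigma\sqrt{\log(K^2+1)}\quad\text{for every }\pi,\tag{7}$$

since $4\sqrt8<12$.

As before, let $g_\xi=\sum_y\xi_y\rho_y^h$, and set $B_\xi=g_\xi(x)-g_\xi(x')-A(x-x')$. With probability at least $1/4$, the signs $\xi$ agree with those of all the (at most two) nonzero differences in $d(x,x')$. So $B\le4\mathrm E_\xi(B_\xi)_+$.

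Fix $\xi$ and $R<\infty$. Consider the event that the cluster indices are $k$ and $l$, that $\|z\|_2,\|z'\|_2\le R$, and that $B_\xi>0$. Let $\tau_{kl}$ be its probability under $\pi$, and ignore pairs with $\tau_{kl}=0$. Conditioned on this event, the laws of $z$ and $z'$ are at most $\nu/\tau_{kl}$, where $\nu$ is the law of $Z$.

Recouple these two conditional laws by Lemma 3.2, with $\psi(v)=A(\mu_k-\mu_l+v)$. The means of $g_\xi(x)$ and $g_\xi(x')$ do not change, so the mean of $B_\xi$ falls by at most $\zeta$. By (5), its new mean is at most $\delta\sigma\sqrt{8\log(1/\tau_{kl})}$. Letting $\zeta\to0$ and summing over $k,l$ gives

$$\mathrm E_\pi\big[(B_\xi)_+1_{\|z\|_2,\|z'\|_2\le R}\big]\le\sqrt8\,\delta\sigma\sum_{k,l}\tau_{kl}\sqrt{\log(1/\tau_{kl})}\le\sqrt8\,\delta\sigma\sqrt{\log(K^2+1)}.$$

The last step uses Cauchy–Schwarz and the entropy bound for $K^2+1$ outcomes. Letting $R\to\infty$ and averaging over $\xi$ proves (7).

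**Step 3: the classifier.** For each label $y$, define the open set

$$O_y=\bigcup_{k,z}\{v:\ A(v-x)<\rho^h_y(x)-e(k,z)\}.$$

If $O_y$ met $O_{y'}$ for some $y\ne y'$, there would be points $x,x'$ with these labels and

$$A(x-x')+e(k,z)+e(l,z')<\rho^h_y(x)+\rho^h_{y'}(x')=d(x,x'),$$

contradicting (6). So we may let $\tilde h$ equal $y$ on $O_y$, and a fixed label elsewhere.

Since $A\le\|\cdot\|_p$, we have $\rho_y^{\tilde h}(x)\ge\rho^h_y(x)-e(k,z)$. Therefore $L(h,\tilde h)\le \mathrm Ee$. The stated constants follow from $6\sqrt{\log2}<5$ and $12\sqrt2<17$.

Finally, $\tilde h$ is invariant under translations in the kernel of $A$. It is thus a function of $W^Tx_S$ in (a), and of $W^Tx_S$ and the numbers $\langle a_{kl},x\rangle$ in (b). ∎

Part (b) has no analogue for finite $p$. Take isotropic Gaussian noise and two equally likely means $\pm Rn^{-1/p}(1,\dots,1)$. The dense linear classifier has mean radius at least $R-\sigma$. As $n\to\infty$, the accuracy available from any $s$ inputs tends to $1/2$.

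## 4 Lower Bounds

We now show that the entries of the table are attained. The first two constructions share a lemma.

**Lemma 4.1** (Gaussian maxima). *Let $G_1,\dots,G_k$ be independent standard Gaussians, let $\theta$ be the median of their maximum, and let $Y=1_{\max_jG_j>\theta}$.*

*(a) The density of $\max_jG_j$ is at most $1+\sqrt{2\log k}$.*

*(b) Let $k\ge2$ and $\Lambda\ge8$. Let $Q_j$ be observations such that the pairs $(G_j,Q_j)$ are jointly Gaussian and independent across $j$. Suppose $\mathrm{Var}(G_j\mid Q_j)\ge2\log\Lambda/\log k$ for all but $k/\Lambda$ indices. Then no function of $Q=(Q_j)_j$ predicts $Y$ with probability above $1/2+2/\sqrt\Lambda$.*

*Proof.* (a) The density at $u$ is $k\phi(u)\Phi(u)^{k-1}$, with $\phi$ and $\Phi$ the Gaussian density and distribution function. For $u\ge\sqrt{2\log k}$, use $k\phi(u)\le1$. For smaller $u$, use $\phi(u)\le(1+u_+)(1-\Phi(u))$ and $k(1-\Phi)\Phi^{k-1}\le1$.

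(b) Draw a second copy $(G',Y')$ independently given $Q$. Then $G_j$ and $G_j'$ have correlation $r_j=1-\mathrm{Var}(G_j\mid Q_j)$. Let $t=\Pr(G_j>\theta)=1-2^{-1/k}$, which is at most $\min\{1/2,1/k\}$. Gaussian hypercontractivity [3] gives

$$t_j:=\Pr(G_j>\theta,\ G_j'>\theta)\le t^{2/(1+r_j)}\le t^{1+(1-r_j)/2}.$$

This is at most $1/(k\Lambda)$ for the indices satisfying the variance bound, and at most $1/k$ for the others. So $\sum_jt_j\le2/\Lambda$, and

$$\mathrm E\big[\Pr(Y=0\mid Q)^2\big]=\prod_j(1-2t+t_j)\le(1-t)^{2k}e^{4\sum_jt_j}\le\tfrac14e^{8/\Lambda}.$$

Thus $\Pr(Y=0\mid Q)$ has mean $1/2$ and variance at most $4/\Lambda$. The best accuracy is $1/2+\mathrm E|\Pr(Y=0\mid Q)-1/2|\le1/2+2/\sqrt\Lambda$. ∎

### 4.1 One Hidden Layer Already Matches the Upper Bound

**Theorem 4.1** (A lower bound for all sparse classifiers). *For every $\gamma\in(0,1/2)$ there is $c>0$ with the following property. For all $p\in[2,\infty]$ and $1\le m\le s$, there are $n$ and a one-hidden-layer ReLU classifier $h$ of width at most $m$ such that, for $X\sim\mathcal N(0,\sigma^2I_n)$ and $Y=h(X)$,*

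$$r(h,\epsilon)\ge1-\gamma\quad\text{at}\quad\epsilon=c\sigma\min\Big\{(m/s)^\beta,\ \frac1{\sqrt{\log2m}}\Big\},$$

*while every classifier on at most $s$ inputs has benign accuracy at most $1/2+\gamma$.*

*Proof.* Scale to $\sigma=1$, and let $\Lambda=\lceil4/\gamma^2\rceil$. First suppose $m\ge\Lambda^4$. Put $\kappa=4\log\Lambda/\log m\le1$ and $b=\lceil2\Lambda s/m\rceil$. Give each of $m$ neurons its own single input and its own block of $b$ inputs:

$$G_j=\sqrt{1-\kappa}\;x_{j,0}+\sqrt{\kappa/b}\,\sum_{i=1}^bx_{j,i},\qquad h(x)=1_{\sum_j(G_j-\theta)_+>0}.$$

Here $\theta$ is as in Lemma 4.1. The block carries just enough variance to decide the label, which keeps the $l_q$ norm of the weights small.

A set of $s$ inputs contains more than half of at most $2s/b\le m/\Lambda$ blocks. For every other neuron, the conditional variance of $G_j$ given these inputs is at least $\kappa/2$. Lemma 4.1(b) gives the accuracy bound.

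Each weight vector has $l_q$ norm at most $1+\sqrt\kappa\,b^\beta$. The robust radius is therefore at least $|\max_jG_j-\theta|/(1+\sqrt\kappa\,b^\beta)$. By Lemma 4.1(a), with probability at least $1-\gamma$ it exceeds

$$\frac{\gamma}{2(1+\sqrt{2\log m})(1+\sqrt\kappa\,b^\beta)}\ge\frac{c'}{\sqrt{\log m}+(s/m)^\beta},$$

where $c'>0$ depends only on $\gamma$.

If $m<\Lambda^4$, take $n=\Lambda s$ and $h(x)=1_{\sum_ix_i>0}$. Its radius is $|G|(\Lambda s)^{-\beta}$ for a standard Gaussian $G$, which has the required order because $m$ is bounded. The best accuracy from $s$ inputs is $1/2+\arcsin(\Lambda^{-1/2})/\pi\le1/2+\gamma$. ∎

With $\gamma=1/8$, every classifier $\tilde h$ on $s$ inputs misclassifies a point of radius above $\epsilon$ with probability at least $1/4$. Hence $L(h,\tilde h)\ge\epsilon/4$. Combining this with Theorem 3.2 gives the order of the sparsity that robustness requires.

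**Corollary 4.1.** *Let $p>2$ and $0<\eta\le c_0\sigma/\sqrt{\log2m}$, where $c_0>0$ is a small absolute constant. The least $s$ that guarantees loss at most $\eta$, for all width-$m$ classifiers and all $\sigma$-strongly log-concave data, is $\Theta_p\big(m(\sigma/\eta)^{1/\beta}\big)$. For $p=\infty$ it is $\Theta(m\sigma^2/\eta^2)$.*

For $p=2$, already the case $m=1$ forces a loss of order $\sigma$, however large $s$ is.

### 4.2 Masks Alone Lose More on Correlated Data

**Theorem 4.2** (A lower bound for masked classifiers). *For every $p\in[2,\infty]$ and $\gamma\in(0,1/2)$ there is $c>0$ with the following property. For all $1\le m\le s$, there are a Gaussian $X$ with covariance at most $\sigma^2I$ and a ReLU classifier $h$ of width at most $m$ such that, for $Y=h(X)$,*

$$r(h,\epsilon)\ge1-\gamma\quad\text{at}\quad\epsilon=c\sigma\min\Big\{\omega_p(m)(m/s)^\beta,\ \frac1{\sqrt{\log2m}}\Big\},$$

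*while every masked classifier on at most $s$ inputs has benign accuracy at most $1/2+\gamma$.*

*Proof.* Theorem 4.1 covers bounded $m$, so assume $m$ is large in terms of $p$ and $\gamma$. Scale to $\sigma=\sqrt2$. Let $\Lambda=\lceil4/\gamma^2\rceil$, $k=\lfloor m/3\rfloor\ge\Lambda^4$ and $b=\lceil4\Lambda s/k\rceil$.

For $j\le k$, let $X_{j,1},\dots,X_{j,b}$ be independent standard Gaussians, and set $X_{j,0}=G_j=b^{-1/2}\sum_{i=1}^bX_{j,i}$. The covariance has norm 2. The residuals

$$u_j(x)=b^{-1/2}\sum_{i=1}^bx_{j,i}-x_{j,0}$$

vanish on the data. For $p<\infty$, let $\Psi(u)=k^{-1/q}\|u\|_1$ and $\tau=k^{1/p}/(32\Lambda)$. For $p=\infty$, let $\Psi(u)=\|u\|_\infty$ and $\tau=\frac14\sqrt{\log k}$. Define

$$h(x)=1\iff\max_jx_{j,0}>\theta\ \text{ and }\ \Psi(u(x))<\tau,$$

and $h(x)=0$ otherwise. A ReLU network with $3k$ first-layer neurons computes $h$.

Every perturbation $v$ has $\Psi(u(v))\le\|u(v)\|_p\le2b^\beta\|v\|_p$. The radius is thus at least $\min\{|\max_jG_j-\theta|,\ \tau/(2b^\beta)\}$, and Lemma 4.1(a) gives the first claim.

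Now fix $S$ with $|S|\le s$, and fix $a$. At most $k/(2\Lambda)$ blocks have more than half of their inputs in $S$. Call $j$ *exposed* if $(j,0)\in S$ while at least half of block $j$ lies outside $S$.

If at most $k/(2\Lambda)$ indices are exposed, then all but $k/\Lambda$ of the $G_j$ have conditional variance at least $1/2$ given $X_S$. Lemma 4.1(b) then bounds the accuracy.

Otherwise, there are $k'>k/(2\Lambda)$ exposed indices. Their residuals $u_j(X_S+a)$ are independent Gaussians of variance at least $1/4$. Whatever their means, each exceeds $1/4$ in magnitude with probability at least $1/2$. For large $k'$, each exceeds $\frac12\sqrt{\log k'}$ in magnitude with probability at least $(k')^{-2/3}$.

Hence, with probability at least $1-\gamma$ for large $m$, a quarter of them exceed the first level and at least one exceeds the second. On this event $\Psi(u(X_S+a))\ge\tau$, so the masked classifier outputs 0. Since $Y$ is balanced, its accuracy is at most $1/2+\gamma$. ∎

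### 4.3 "Over-pruning" without Log-concavity

The last example shows that light tails alone do not suffice for Theorem 3.2. It also exhibits the effect observed in [14], where robustness is lost while accuracy remains.

**Proposition 4.1** (Subgaussian data). *Let $p<\infty$, let $m$ be even, and let $s\ge m$. There is a $\sigma$-subgaussian binary task on which a width-$m$ classifier is correct with radius at least $R\ge c_p\sigma m^{1/p}(m/s)^\beta$ at every data point. One input suffices for perfect benign accuracy, yet every classifier $\tilde h$ on at most $s$ inputs has $r(\tilde h,R/2)\le1/2$.*

*Proof.* Take $m$ blocks of $b=\lceil4^ps/m\rceil$ inputs each, so $n=mb$. Split the blocks into two halves, and let a uniform label select one half. Each selected block is constant, equal to $\pm\sigma/\sqrt b$ with an independent uniform sign. The other blocks are zero. Both classes are centred and $\sigma$-subgaussian, so their mixture is too. Any single input reveals the label.

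Let $h$ add up the absolute block sums in each half and compare the two totals. Their difference is $\pm\sigma n/(2\sqrt b)$, and a perturbation $v$ changes it by at most $\|v\|_1\le n^{1/q}\|v\|_p$. So the radius is at least

$$R=\frac{\sigma n^{1/p}}{2\sqrt b}=\frac{\sigma}{2}\,m^{1/p}b^{-\beta}.$$

Setting any $s$ inputs to zero costs at most $\sigma s^{1/p}/\sqrt b\le R/2$. This attack makes the output of $\tilde h$ constant. ∎

## 5 Conclusions

Measured by the number of inputs, the contrast between $l_\infty$ and $l_2$ that Guo et al. found for linear classifiers persists for networks of every depth. On strongly log-concave data, pruning costs $\sigma(m/s)^{1/2-1/p}$ in mean robust radius, so a DNN behaves like a linear model with $s/m$ weights. Correlations raise this cost if the network is only masked, and refitting removes the increase.

The results have two limitations. Theorem 3.2 shows that suitable later layers exist, but gives neither a size bound nor a training algorithm for them. Also, our Gaussian lower bounds match the upper bounds only for losses below order $\sigma/\sqrt{\log2m}$. For refitting under $l_\infty$ attacks, this leaves out the range $s<m\log2m$.
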